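# INFORMATIVE IS NEARLY AS COSTLY AS SHARP: WORST-CASE LIMITS OF CERTIFIED COMPRESSION FOR INSTRUMENTAL VARIABLE BOUNDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Certified compression replaces a large instrumental-variable (IV) problem by a smaller one whose bounds are valid but may be wider. We ask how much size such a relaxation can save when its loss must be controlled on every observed law. The setting is the average treatment effect with $n$ equally spaced outcomes in $[0,1]$, $J$ treatments, $K$ instrument values and unrestricted compliance.

Fix $J\ge2$ and any permitted excess width $\Delta<1$. The smallest valid linear program chosen before seeing the data has $n^{1+o(1)}$ inequalities when $2\le K=o(\log n)$. It has $n^{J+o(1)}$ inequalities when $K/\log n\to\infty$ and $K=n^{o(1)}$. Neither exponent depends on $\Delta$, and both are attained by exactly sharp programs. In the second regime, a program of size $n^{J-\varepsilon}$ returns width at least $0.99$ on some law whose effect is point identified and stable under perturbation.

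We also prove a self-improvement theorem for all $n,J,K$ and all convex relaxations fixed in advance. A relaxation with excess width $\Delta<1$ yields one with excess width $\varepsilon$ and comparable size, after giving up $O_\Delta(\log(2/\varepsilon))$ outcome and instrument values. Finally, for fixed $J$ and $O(\log n)$ instrument values, a single point-identified law defeats every mean-preserving outcome kernel with at most $n-2$ retained values in $[0,1]$. Under the Strong Exponential Time Hypothesis, no algorithm guarantees excess width $\Delta<1$ in time $O(n^{J-\varepsilon})$.

## 1 THE PROBLEM: WHAT DOES GIVING UP SHARPNESS BUY?

Sharp IV bounds are the optimal values of linear programs (LPs) over latent response types (Balke & Pearl, 1997). These programs grow quickly with the number of outcome values, and explicit formulas for the bounds need exponentially many linear pieces (Boushehrian et al., 2026).

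The paper *Preserve the Target, Relax the Sharpness* (Anonymous, 2026) proposes a way around this growth. It passes the outcome through a mean-preserving kernel with few outputs and proves that the resulting interval contains the sharp one. Its experiments show large speedups with little widening. It also shows that mesh size alone cannot control the widening. That leaves room for better kernels, adaptive refinement, or the much more general linear lifts of its Appendix A.1. The underlying question is this:

> *Can any certified representation be substantially smaller than the best sharp one and still guarantee an informative interval?*

We show that, in the worst case, the answer is essentially no. Our standard for "informative" is very weak: the interval may exceed the sharp width by any fixed $\Delta<1$. For a binary treatment, the no-assumption interval of Manski (1990) has width one and needs only two inequalities, so the standard cannot be weakened further.

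**Why the formula barrier does not settle this.** A count of linear pieces concerns exact descriptions without auxiliary variables. With auxiliary variables, the problem with binary instrument and treatment has an exact description of size $O(n)$. A barrier for compression must allow both auxiliary variables and large errors. It must also produce the error at a law that satisfies the IV model.

**Contributions.** **(i) Optimal size.** For fixed $J$, we determine the size exponent of data-independent certified LPs on both sides of $K\asymp\log n$, for $2\le K=n^{o(1)}$. It is the same for every $\Delta\in[0,1)$. **(ii) Stable hard laws.** The lower bound $n^{J-\varepsilon}$ holds at point-identified laws with Lipschitz constant $O(\log^2n)$, or $O(1)$ when $K\ge n^\varepsilon$. **(iii) Self-improvement.** Any informative convex relaxation yields an almost sharp one for a slightly smaller model. **(iv) Adaptivity.** We prove an unconditional barrier for data-dependent outcome kernels and a conditional barrier for general algorithms.

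**Operational significance.** Compressed intervals remain valid and may be tight on a given dataset. A guarantee of tightness at substantially reduced size, however, needs assumptions beyond the IV model.

## 2 RELATED WORK AND NOVELTY BOUNDARY

**IV representations.** Song et al. (2024) characterize the categorical IV model one instrument value at a time. Kolesár et al. (2025) give an LP with $O(Kn^2)$ variables for binary treatments, and note that discretizing a continuous outcome gives conservative bounds. Our upper bound $JKn^J$ is the same kind of construction, and our other upper bound is elementary. We claim neither as new. The closest negative results are the exact piece counts of Boushehrian et al. (2026) and the four-outcome example in Theorem 5 of Anonymous (2026). Our bound $n-1$ adapts that example. Neither earlier result constrains approximate programs with auxiliary variables.

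**Extended formulations.** Lower bounds through slacks originate with Yannakakis (1991). Fiorini et al. (2015) connect the polynomial $(1-\sum_i x_i)^2$ to unique disjointness, building on the corruption argument of Razborov (1992). Braun et al. (2015), Braverman & Moitra (2013) and Sinha (2018) treat approximate and lopsided versions. Our entropy argument uses the coordinatewise conditioning familiar from this literature. Choosing the hard instance after the formulation, by a union bound, appears in Chan et al. (2016) and in the preprint arXiv:2612.35578. Kwan et al. (2022) construct low-dimensional polytopes whose exact extension complexity is nearly their number of vertices.

We need two further ingredients: a corruption bound with both a constant gap and the optimal exponent, and a way to turn a small violated constraint into an almost unit error in a causal effect at a feasible law.

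**Other ingredients.** Our amplifier uses the known fact that small systems of $0/1$ equations can force exponentially large ratios (Alon & Vu, 1997). The running-time reduction splits variables into blocks, as in Williams (2005).

## 3 THE SIZE OF CERTIFIED SURROGATES FOR FINITE IV MODELS

Write $[n]=\{0,\dots,n-1\}$. Outcome $y\in[n]$ has value $g_y=y/(n-1)$. A response type is a pair $(\mathbf y,\mathbf d)\in[n]^J\times[J]^K$, and all types are allowed. We call each instrument value an *arm*. A latent law $q$ determines

$$p_{ydz}(q)=\Pr_q(D_z=d,\ Y_d=y),\qquad \theta(q)=\mathbb E_q[g_{Y_1}-g_{Y_0}].$$

The sharp interval is $\mathcal I(p)=\{\theta(q):p(q)=p\}$. A law $p$ is *feasible* if this set is nonempty.

A *certified surrogate* is a convex set $\mathcal C$ containing $(p(q),\theta(q))$ for every $q$. It is fixed before the data are seen and reports

$$\mathcal C(p)=\{\theta:(p,\theta)\in\mathcal C\}\supseteq\mathcal I(p).$$

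Its *excess width* is the supremum, over feasible $p$, of $\operatorname{width}\mathcal C(p)-\operatorname{width}\mathcal I(p)$.

A surrogate is *linear of size $s$* if it is the projection of a system with $s$ linear inequalities. Any number of equations and auxiliary variables is allowed. This covers fixed outcome kernels, all lifts of Anonymous (2026, Appendix A.1) into polyhedral models, and all maximum-of-linear formulas. Let $s_\Delta(n,J,K)$ be the least size of a linear surrogate with excess width at most $\Delta$.

**Theorem 1 (Optimal size).** *Fix $J\ge2$ and $0\le\Delta<1$. For all $n,K\ge2$,*

$$n-1\le s_\Delta(n,J,K)\le s_0(n,J,K)\le\min\{nJ2^K+J^K,\ JKn^J\}.$$

*For each $\varepsilon\in(0,1)$ there is a constant $C$ such that $s_\Delta(n,J,K)\ge n^{J-\varepsilon}$ whenever $n\ge C$ and $K\ge C\log n$. Hence, as $n\to\infty$,*

$$\boxed{s_\Delta(n,J,K)=\begin{cases}n^{1+o(1)},&2\le K=o(\log n),\\ n^{J+o(1)},&K/\log n\to\infty,\ K=n^{o(1)}.\end{cases}}$$

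In particular, the quadratic dependence on $n$ in the known binary-treatment LP has the optimal exponent when there are many arms, even if an excess width of $0.99$ is acceptable.

The main lower bound follows from a statement that also controls sensitivity to the data.

**Theorem 2 (Failure at a stably identified law).** *For $\delta\in(0,1/7)$ and $\eta\in(0,1)$ there are constants $Q_0,t,L$ with the following property. Let $J\ge2$, $b\ge1$ and $N=Jb$, and let $Q\ge Q_0$ be a power of two. Assume*

$$n\ge2Q^b/\eta+L,\qquad K\ge J^2bQ^t+L.$$

*For every linear surrogate $\mathcal C$ of size at most $Q^{(1-7\delta)N}$, there is a feasible $p$ with*

$$\mathcal I(p)=\{\theta_0\},\qquad \operatorname{width}\mathcal C(p)\ge1-\eta.$$

*Moreover, if $p(q')$ is within total variation $\tau$ of $p$ in every arm, then $|\theta(q')-\theta_0|\le C_0LN^2\tau$, where $C_0$ is absolute.*

Three choices of parameters are useful. The first two rows fix $J$ and $\varepsilon$.

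| Held constant | Arms that suffice | Size ruled out | Lipschitz constant |
|---|---|---|---|
| $Q$ | $O(\log n)$ | $n^{J-\varepsilon}$ | $O(\log^2n)$ |
| $b$ | $n^\varepsilon$ | $n^{J-\varepsilon}$ | $O(1)$ |
| $Q$, $b=1$, and $n$ (large enough) | $O(J^2)$ | $2^{\Omega(J)}$ | $O(J^2)$ |

In the second row, knowing each arm to a small constant accuracy confines the effect to a short interval. The surrogate remains wide even when the law is known exactly.

**Why the theorem is true.** Encode $N$ symbols across the $J$ potential outcomes. For each symbol, call half of its possible values *hits*. Suitable arms reveal the mean of $(1-\#\text{hits})^2$. When this mean is zero, nobody can have zero hits. An entropy argument shows that, for some choice of hits, a small LP accepts a population with a constant negative mass on zero-hit types. That negative mass cancels the observable trace of a real group with zero hits. Further arms tie the outcomes of nearly everyone else to the presence of this group. Appendices A.1–A.4 give the proof.

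### 3.1 Why the permitted error hardly matters

Theorem 1 leaves the exponent open when $K\asymp\log n$, and it concerns only LPs. The next result has neither restriction.

**Theorem 3 (Self-improvement).** *For each $\Delta\in[0,1)$ there is a constant $C_\Delta$ with the following property. Let $\varepsilon\in(0,1)$, $R=\lceil C_\Delta\log(2/\varepsilon)\rceil$, $n,J\ge2$ and $K\ge1$. Suppose $\mathcal C'$ is any certified surrogate for $(n+R,J,K+R)$ with excess width at most $\Delta$.*

*Then there is a certified surrogate for $(n,J,K)$ with excess width at most $\varepsilon$. It is obtained from two copies of $\mathcal C'$ by adding linear equations and at most $4nR$ nonnegativity constraints, and projecting. In particular,*

$$s_\varepsilon(n,J,K)\le2s_\Delta(n+R,J,K+R)+4nR.$$

The same inequality holds for semidefinite surrogates, with size measured by total matrix dimension.

**Proof mechanism.** We restrict $\mathcal C'$ to an embedded copy of the smaller model. Suppose this restriction overstates an endpoint by more than $\varepsilon/2$. New arms read the binary digits of the target, assemble the overstatement, and multiply it until it moves almost the whole population. This contradicts the guarantee for $\mathcal C'$. See Appendices A.5–A.6.

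## 4 WHAT ADAPTIVITY CANNOT RECOVER

The law in Theorem 2 depends on the surrogate, so one might hope to escape by choosing the representation from the data.

Consider first an outcome kernel. Let $T\in\mathbb R^{m\times n}$ be column stochastic, with retained values $r_a\in[0,1]$ satisfying $\sum_ar_aT_{ay}=g_y$. Write $\mathcal I_m(Tp)$ for the sharp interval of the compressed model.

**Theorem 4 (One law defeats all kernels).** *Fix $J\ge2$ and $\eta\in(0,1)$. There is a constant $C$ such that, for $n\ge C$ and $K\ge C\log n$, some feasible $p$ has a point-identified effect and satisfies*

$$\operatorname{width}\mathcal I_m(Tp)\ge1-\eta$$

*for every such kernel with $m\le n-2$.*

On this law, the anytime refinement algorithm of Anonymous (2026) reports width at least $1-\eta$ until it has retained all but one outcome value. This holds for every refinement policy.

For general algorithms we assume the Strong Exponential Time Hypothesis (SETH). By the sparsification lemma of Impagliazzo et al. (2001), it has the following consequence. For each $\varepsilon'>0$ there is $c$ such that satisfiability of CNF formulas with $v$ variables and at most $cv$ clauses cannot be decided in deterministic time $O(2^{(1-\varepsilon')v})$.

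**Theorem 5 (General algorithms).** *Assume SETH. Fix $J\ge2$, $\Delta\in[0,1)$ and $\varepsilon\in(0,1)$. There is a constant $C$ such that no deterministic $O(n^{J-\varepsilon})$-time algorithm returns an interval containing $\mathcal I(p)$, with excess width at most $\Delta$, for every feasible $p$ with $K\le C\log n$ and rational entries of at most $C\log n$ bits.*

**Proof mechanism.** Each of several arms enforces one clause of a formula. The effect is point identified if the clauses are unsatisfiable, and it can move by almost one otherwise. For Theorem 4, the clauses require some bit of an outcome to be both zero and one. A compressed symbol shared by two outcomes meets both requirements. Appendix A.7 proves both theorems.

## 5 DISCUSSION AND CONCLUSION

In the two regimes of Theorem 1, the size exponent of a certified LP is set by the numbers of arms and treatments, and tolerating wider intervals does not lower it. Theorem 3 gives the reason in every regime: the IV model can magnify a small error of a convex relaxation into an almost unit error.

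These are worst-case results for unrestricted compliance. They do not cover monotone models and do not conflict with good performance on typical data. Stability is proved only for Theorem 2; the laws behind Theorems 3–5 contain small probabilities with large influence. We do not determine the exponent when $K\asymp\log n$, or the optimal size of semidefinite surrogates.

## A COMPLETE PROOFS

Write $\bot=0$ and $\top=n-1$ for the outcomes with values zero and one. We call $Y_0$ an individual's *name*. An individual with $D_z=d$ *shows* the cell $(d,Y_d)$ in arm $z$. Populations are described by unnormalized masses and divided by their total at the end. Surplus arms duplicate existing ones.

### A.1 Exact formulations and the bound $n-1$

**First formulation.** Use nonnegative variables $w_{\mathbf d}$, summing to one, and $m_{d,S,y}$ for $S\subseteq[K]$. Put $S_d(\mathbf d)=\{z:d_z=d\}$ and impose

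$$\sum_ym_{d,S,y}=\sum_{\mathbf d:S_d(\mathbf d)=S}w_{\mathbf d},\qquad p_{ydz}=\sum_{S\ni z}m_{d,S,y},\qquad \theta=\sum_{S,y}g_y(m_{1,S,y}-m_{0,S,y}).$$

The marginals of any latent law satisfy these equations. Conversely, draw $\mathbf D\sim w$, and then draw the $Y_d$ independently with probabilities proportional to $m_{d,S_d(\mathbf D),\cdot}$. This realizes $(p,\theta)$. The size is $nJ2^K+J^K$.

**Second formulation.** Use $m_{z,d,\mathbf y}\ge0$ with $\sum_dm_{z,d,\mathbf y}=\pi_{\mathbf y}$ for all $z$, and $\sum_{\mathbf y}\pi_{\mathbf y}=1$. Set $p_{ydz}=\sum_{\mathbf y:y_d=y}m_{z,d,\mathbf y}$ and compute $\theta$ from $\pi$. A solution is realized by drawing $\mathbf Y\sim\pi$ and then the $D_z$ conditionally independently. The size is $JKn^J$.

**Slacks.** Let $\mathcal C$ be linear of size $s$. For each type $u$, choose a solution of its defining system that projects to $(p(\delta_u),\theta(\delta_u))$. Let $\sigma_j(u)\ge0$ be the slack of inequality $j$ at that solution. Affine combinations preserve the equations. So, for every *signed* measure $q$ of total mass one,

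$$\sum_uq_u\sigma_j(u)\ge0\ \text{ for all }j\quad\Longrightarrow\quad(p(q),\theta(q))\in\mathcal C.\tag{1}$$

**The bound $n-1$.** It suffices to describe two arms. Let $c_y$ be a type with $Y_0=y$, $Y_1=\top$ and $\mathbf D=(0,1)$. If $s\le n-2$, the $n$ vectors $\sigma(c_y)\in\mathbb R^s$ are affinely dependent. Hence there are disjointly supported probability vectors $\mu,\mu'$ whose mixtures $c_\mu,c_{\mu'}$ have equal slacks.

Let both arms put mass $1/2$ on $(1,\top)$. Let their outcome measures at treatment $0$ be $\mu/2$ and $\mu'/2$, respectively. An equal mixture of compliers and defiers generates this law $p$. Nobody can take treatment $0$ in both arms, so everybody takes each of treatments $0$ and $1$ exactly once. The effect is therefore point identified.

Let $q^\circ$ consist equally of never-takers with $Y_0\sim\mu'$ and always-takers with $Y_1=\top$. Varying their unobserved outcomes moves $\theta(q^\circ)$ through an interval of length one. The signed measure $q^\circ+(c_\mu-c_{\mu'})/2$ has observed law $p$ and satisfies (1). Thus $\operatorname{width}\mathcal C(p)\ge1$. ∎

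### A.2 Probe arms

In the *pure arm* $d$, everyone takes treatment $d$. In the *probe* $(d,V,d')$, where $d\ne d'$, an individual takes $d'$ if $Y_d\in V$ and takes $d$ otherwise. These rules describe how we generate data. Competing latent laws need not obey them.

**Lemma 6.** *Let $q$ generate data that include the pure arm $d$ and the probe $(d,V,d')$. Suppose $p(q')$ is within total variation $\tau$ of $p(q)$ in each arm. Then the laws of $Y_d$ under $q$ and $q'$ are within $\tau$, and for every $B\subseteq[n]$,*

$$|q'(Y_d\in V,Y_{d'}\in B)-q(Y_d\in V,Y_{d'}\in B)|\le3\tau.$$

*Proof.* The pure arm gives $q'(Y_d\in B)\ge q(Y_d\in B)-\tau$ for all $B$, which is the first claim.

Let $z$ be the probe arm. An individual with $Y_d\in V$ and $D_z\ne d'$ shows a cell of mass zero under $q$. This event has $q'$-probability at most $\tau$. Also,

$$q'(Y_d\notin V,D_z\ne d)=q'(Y_d\notin V)-q'(D_z=d,Y_d\notin V)\le2\tau.$$

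Thus $q'(Y_d\in V,Y_{d'}\in B)$ is within $2\tau$ of the observed probability $q'(D_z=d',Y_{d'}\in B)$. The latter is within $\tau$ of $q(Y_d\in V,Y_{d'}\in B)$. ∎

### A.3 A corruption bound with the optimal exponent

Fix an even $t\ge12/\delta^2$. Take $Q_0$ with $Q_0^{\delta/2}\ge t/\delta^2$. For $Q\ge Q_0$ this implies $Q^\delta\ge4$ and $t\le Q/2$.

Let $\mathbb F$ be the field with $Q/2$ elements, and put $\Omega=\mathbb F\times\{0,1\}$. Fix a nonzero $\mathbb F_2$-linear map $\lambda:\mathbb F\to\{0,1\}$. Let $\mathcal H$ be the set of polynomials over $\mathbb F$ of degree below $t$, and define

$$S_h=\{(v,\lambda(h(v))):v\in\mathbb F\}.$$

Then $|S_h|=Q/2$ and $|\mathcal H|\le Q^t$. For uniform $h$, the bits $\lambda(h(v))$ are uniform and $t$-wise independent.

In this subsection, logarithms and entropies $\mathbb H$ have base $Q$. Put $\kappa=\log2\le\delta/2$.

**Lemma 7.** *Let $\alpha,\beta$ be probability laws on $\mathcal H,\Omega$. Suppose the event $x\notin S_h$ has probability $\pi>0$ under $\alpha\otimes\beta$, and let $(h,X)$ have the law conditioned on this event. With $\omega=(1-\pi)/\pi$ and $e=\log|\mathcal H|-\mathbb H(h)$,*

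$$\mathbb H(X)\le3\delta+2\omega+\delta e/3.$$

*Proof.* Let $\Lambda=\{x:\beta(x)\le Q^{-\delta}\}$. Its complement has at most $Q^\delta$ elements, so

$$\mathbb H(X)\le\kappa+\delta+\Pr(X\in\Lambda).$$

Call $h$ *bad* if $\beta(\Lambda\setminus S_h)-\beta(\Lambda\cap S_h)>\delta$. For uniform $h$, this difference is a sum of $t$-wise independent signs whose squared coefficients total at most $\sum_{x\in\Lambda}\beta(x)^2\le Q^{-\delta}$. Its $t$th moment equals that for independent signs, and so is at most $(tQ^{-\delta})^{t/2}$. By Markov's inequality, the fraction of bad $h$ is at most

$$(t\delta^{-2}Q^{-\delta})^{t/2}\le Q^{-\delta t/4}\le Q^{-3/\delta}.$$

Under the conditioned law it follows that $\mathbb H(h)\le\kappa+\log|\mathcal H|-(3/\delta)\Pr(h\text{ bad})$. Hence $\Pr(h\text{ bad})\le\delta(e+\kappa)/3$. For the remaining $h$,

$$\Pr(X\in\Lambda,\ h\text{ not bad})\le\frac{1-\pi+\delta}{\pi}\le2\omega+\delta.$$

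Add these bounds and use $\kappa(1+\delta/3)\le\delta$. ∎

For $\mathbf h\in\mathcal H^N$ and $x\in\Omega^N$, coordinate $i$ is a *hit* if $x_i\in S_{h_i}$. Let $\Omega_k(\mathbf h)$ be the set of $x$ with exactly $k$ hits. Then $|\Omega_0|=(Q/2)^N$ and $|\Omega_1|=N(Q/2)^N$.

**Lemma 8.** *For every $U\subseteq\Omega^N$, the fraction of $\mathbf h$ satisfying both*

$$|U\cap\Omega_0(\mathbf h)|\ge Q^{6\delta N},\qquad |U\cap\Omega_1(\mathbf h)|<\delta N\,|U\cap\Omega_0(\mathbf h)|\tag{2}$$

*is less than $Q^{-2N}$.*

*Proof.* Suppose the set $\mathcal A$ of such $\mathbf h$ has $|\mathcal A|\ge Q^{-2N}|\mathcal H|^N$. Let $W_k$ count the pairs in $\mathcal A\times U$ with exactly $k$ hits. Then $W_1<\delta NW_0$.

Draw $(\mathbf h,X)$ uniformly from the zero-hit pairs in $\mathcal A\times U$, and put $R_i=(h_{<i},X_{>i})$. The chain rule, and the fact that conditioning reduces entropy, give

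$$\sum_i\mathbb H(X_i\mid R_i)\ge\mathbb H(X\mid\mathbf h)\ge6\delta N,$$

$$\sum_i\mathbb H(h_i\mid R_i)\ge\mathbb H(\mathbf h\mid X)\ge\log|\mathcal A|-N\ge N\log|\mathcal H|-3N.$$

Fix a value of $R_i$. Let $\alpha(h_i)$ count the completions $h_{>i}$ that give a member of $\mathcal A$ and produce no hit with the fixed $x_{>i}$. Let $\beta(x_i)$ count the completions $x_{<i}$ that give a member of $U$ and produce no hit with the fixed $h_{<i}$. The conditional law of $(h_i,X_i)$ is proportional to

$$\alpha(h_i)\beta(x_i)\mathbf1\{x_i\notin S_{h_i}\}.$$

So Lemma 7 applies, with some odds $\omega_i(R_i)$. Reversing the indicator counts the pairs with this value of $R_i$ whose only hit is at $i$. Therefore $\sum_i\mathbb E\,\omega_i\le W_1/W_0<\delta N$.

Averaging Lemma 7 over $R_i$ and summing over $i$ gives $6\delta N<3\delta N+2\delta N+\delta N$, a contradiction. ∎

**Lemma 9.** *Let $\sigma_1,\dots,\sigma_s$ be nonnegative functions on $\Omega^N$, with $s\le Q^{(1-7\delta)N}$. There are $\mathbf h$ and probability laws $\mu^+$ on $\Omega_1(\mathbf h)$ and $\mu^-$ on $\Omega_0(\mathbf h)$ such that*

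$$\mathbb E_{\mu^+}\sigma_j\ge(\delta/2)\,\mathbb E_{\mu^-}\sigma_j\quad\text{for all }j.$$

*Proof.* There are at most $sQ^N\le Q^{2N}$ nonempty superlevel sets $\{\sigma_j>v\}$. By Lemma 8, we can choose $\mathbf h$ so that none satisfies (2).

For each $j$, let $U_j$ be the largest superlevel set of $\sigma_j$ that satisfies the second inequality in (2), or the empty set if there is none. Then $|U_j\cap\Omega_0|<Q^{6\delta N}$. Put $E=\Omega_0\setminus\bigcup_jU_j$. Since

$$sQ^{6\delta N}\le(Q/4)^N\le|\Omega_0|/2,$$

we have $|E|\ge|\Omega_0|/2$.

A superlevel set $U$ of $\sigma_j$ either lies inside $U_j$, and so misses $E$, or violates the second inequality in (2). In both cases $|U\cap\Omega_1|\ge\delta N|U\cap E|$. Integrating over $v\ge0$ gives $\sum_{\Omega_1}\sigma_j\ge\delta N\sum_E\sigma_j$. Take $\mu^+$ uniform on $\Omega_1$ and $\mu^-$ uniform on $E$. ∎

### A.4 Proofs of Theorems 2 and 1

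Put $\gamma=\delta/2$ and $L=\lceil4/(\gamma\eta)\rceil$.

**Outcomes.** Identify $\Omega^b$ with the first $Q^b$ outcomes, called *block values*. Their numerical values are at most $\eta/2$. Split $x\in\Omega^N$ into blocks $x^0,\dots,x^{J-1}$.

Among names, call the block values *originals*. Reserve a disjoint copy of them, the *clones*, and $L$ further *bulk* names. Let $M$ be the set of originals and clones.

**Arms.** Order the treatments as $0\prec2\prec3\prec\dots\prec J-1\prec1$. Use the following arms:

1. The pure arm $d$ and the probe $(0,M,d')$, for each $d\ne1$ and each $d'\ne0$.
2. The probe $(d,V_{d,i,h},d')$, for all $d\prec d'$, $1\le i\le b$ and $h\in\mathcal H$. Here $V_{d,i,h}$ consists of the block values whose $i$th symbol lies in $S_h$, together with their clones when $d=0$.
3. The probe $(0,\text{clones},d)$, for each $d\ge2$.
4. The probe $(0,\text{clones}\cup\{l\},1)$, for each bulk name $l$.

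There are at most $J^2bQ^t/2+3J+L\le J^2bQ^t+L$ arms. Their rules assign one response type to each outcome vector.

Write $[x]$ for the type with $Y_d=x^d$ for all $d$. Write $[x']$ when its name is replaced by the corresponding clone. The types $[x,\top]$ and $[x',\top]$ further replace $Y_1$ by $\top$. The type $[l,y]$ has bulk name $l$, $Y_1=y$, and $Y_d=\top$ for $d\ge2$.

**Two populations.** Apply Lemma 9 to the slacks $x\mapsto\sigma_j([x])$, and define

$$\mathsf A=\mathbb E_{\mu^+}[x]+\gamma\,\mathbb E_{\mu^-}\Big([x',\top]+\sum_l[l,x^1]\Big),$$

$$\mathsf B=\mathbb E_{\mu^+}[x]-\gamma\,\mathbb E_{\mu^-}[x]+\gamma\,\mathbb E_{\mu^-}\Big([x']+[x,\top]+\sum_l[l,\top]\Big).$$

Both have mass $1+\gamma+L\gamma$. Population $\mathsf A$ is nonnegative; let $p$ and $\theta_0$ be its observed law and effect. Population $\mathsf B$ satisfies the hypothesis of (1), by Lemma 9.

The two populations have the same joint marginal of $(Y_d)_{d\ne1}$. Their observed laws can therefore differ only in cells $(1,y)$. In the arms of items 1 and 2, the probe set excludes the bulk and treats a clone like its original. So the contributions of $[x']-[x]$ and of $[x,\top]-[x',\top]$ to those cells vanish. In item 4, the clones move from $x^1$ to the outcome $\top$ when we pass from $\mathsf B$ to $\mathsf A$, and bulk name $l$ moves in the opposite direction with equal mass. Thus $\mathsf B$ also has observed law $p$.

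Only the bulk contributes to the difference in effects, so

$$\operatorname{width}\mathcal C(p)\ge\frac{L\gamma}{1+\gamma+L\gamma}(1-\eta/2)\ge1-\eta.$$

**Stable identification.** Let $\chi_d(Y_d)$ count the hits in block $d$ under the chosen $\mathbf h$. A clone has the count of its original. Set $\chi_1(\top)=1$, and set all remaining undefined values to zero. With $I=\mathbf1\{Y_0\in M\}$, define

$$\Phi=I+\sum_dI(\chi_d^2-2\chi_d)+2\sum_{d\prec d'}\chi_d\chi_{d'}.\tag{3}$$

Since $I\chi_0=\chi_0$,

$$\Phi=I\Big(1-\sum_d\chi_d\Big)^2+2(1-I)\sum_{0\ne d\prec d'}\chi_d\chi_{d'}\ge0.$$

Every type in $\mathsf A$ has $\Phi=0$.

Let $q'$ be as in the theorem. Each term of (3) is controlled by Lemma 6. Terms containing $I$ use the arms in item 1. For a product $\chi_d\chi_{d'}$, write $\chi_d$ as a sum of $b$ indicators of sets from item 2, and use $0\le\chi_{d'}\le b$. Each of the $O(J^2)$ terms has error $O(b^2\tau)$. Hence $\mathbb E_{q'}\Phi=O(N^2\tau)$.

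The pure arm $0$ and items 3 and 4 show that, outside an event of $q'$-probability $O(J\tau)$, every clone has the following two properties:

- $\chi_d=0$ for all $d\ne1$;
- either $Y_1=\top$ or $\chi_1=0$.

Such a clone has $\Phi=1$ unless $Y_1=\top$. Therefore $q'(\text{clone},\,Y_1\ne\top)=O(N^2\tau)$. The total clone mass is determined within $\tau$, so the clones' contribution to $\mathbb E g_{Y_1}$ is within $O(N^2\tau)$ of its value in $\mathsf A$.

Subtracting this from the probes in item 4 determines each bulk name's contribution with the same error. The probe $(0,M,1)$ determines the contribution of $M$ within $3\tau$. All other names have total probability at most $\tau$, and $\mathbb Eg_{Y_0}$ is determined within $\tau$. Thus $|\theta(q')-\theta_0|=O(LN^2\tau)$ with an absolute constant. Taking $\tau=0$ gives point identification. This proves Theorem 2. ∎

**Completing Theorem 1.** Choose $\eta<1-\Delta$ and $\delta=\varepsilon/(8J)$. Fix a power of two $Q\ge Q_0$, and take the largest $b$ allowed by $n$. Then $Q^b=\Theta(n)$, the construction needs $O(\log n)$ arms, and

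$$Q^{(1-7\delta)Jb}=\Theta(n^{J-7\varepsilon/8})\ge n^{J-\varepsilon}$$

for large $n$. Together with A.1, this proves the theorem. ∎

For the second row of the table, fix $b=\lceil2t/\varepsilon\rceil$ and take the largest admissible power of two $Q$. Again $Q^b=\Theta(n)$, and now $Q^t\le n^{\varepsilon/2}$.

### A.5 Registers and the multiplier

The remaining constructions compare a real population $\mathsf A$ with an alternative $\mathsf B$ that gives the same mass to every name. They include the pure arm $0$. Individuals take treatment $0$ unless stated otherwise, and unspecified outcomes are arbitrary. To *probe* a set of names $G$ means to add the arm $(0,G,1)$. By Lemma 6, this fixes the law of $Y_1$ on $G$ in every latent law compatible with the data.

A *register* is a name whose members have $Y_1\in\{\bot,\top\}$ in both populations. Its *deviation* in a population is its $\top$-mass minus its $\top$-mass in $\mathsf A$.

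**Negated sums.** Let $G$ be a set of registers with total deviation $x$ in $\mathsf B$. Add a register $a$ of mass $|x|$. If $x>0$, give it $\top$ in $\mathsf A$ and $\bot$ in $\mathsf B$; otherwise do the reverse. Probe $G\cup\{a\}$.

The new arm has the same law in both populations. In every compatible law, the deviation of $a$ is minus the total deviation of $G$, and all these names have $Y_1\in\{\bot,\top\}$.

**The multiplier.** Suppose the population built so far has mass $M_0$, and register $a$ has deviation $\Gamma>0$ in $\mathsf B$. Fix $L\ge2$ and an even $\ell\ge2$ with $\Gamma L^{\ell-1}\ge M_0$. Put $G_0=\{a\}$. For $j=1,\dots,\ell$, let $G_j$ consist of $L$ new registers, each the negated sum of $G_{j-1}$. This adds $L\ell$ names and $L\ell$ arms.

The last group has mass $\Gamma L^\ell$. It has $\bot$ in $\mathsf A$ and $\top$ in $\mathsf B$. Everything else has mass at most $3\Gamma L^{\ell-1}$. Since the mean under treatment $0$ is unchanged,

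$$\theta_{\mathsf B}-\theta_{\mathsf A}\ge\frac{L-3}{L+3}\ge1-6/L.\tag{4}$$

If a compatible law gives $a$ deviation at most $\xi\Gamma$, where $\xi\ge0$, then it gives $G_\ell$ total deviation at most $\xi\Gamma L^\ell$. Its effect therefore satisfies

$$\theta\le\theta_{\mathsf A}+\xi+3/L.\tag{5}$$

### A.6 Proof of Theorem 3

We build, from one copy of $\mathcal C'$, a surrogate whose upper endpoint exceeds $U(p)=\max\mathcal I(p)$ by at most $\varepsilon/2$. The argument uses only that the smaller model has values $g_y\in[0,1]$. Applying it to $1-g$, and negating the target, handles the lower endpoint. We then intersect the two surrogates.

Put $\eta=1-\Delta$ and $L=\lceil20/\eta\rceil$. Let $r$ be the least integer with $2^{1-r}\le\varepsilon\eta/8$. Identify the smaller outcome set with a set $O$ of *ordinary* outcomes of the larger model, excluding its $\bot$ and $\top$.

Let $V_k,V_k'\subseteq O$ be the sets on which the $k$th binary digits of $g_y$ and $1-g_y$, respectively, equal one. Use the expansion $1=0.111\ldots$. For probability laws $\nu_0,\nu_1$ on $O$, put

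$$\Sigma(\nu)=\sum_{k=1}^r2^{-k}\big(\nu_1(V_k)+\nu_0(V_k')\big).$$

Then

$$0\le1+\sum_yg_y(\nu_1(y)-\nu_0(y))-\Sigma(\nu)\le2^{1-r}.\tag{6}$$

**Step 1: the smaller surrogate.** The steps below specify a list of new arms. Each has a set $G$ of names, which is empty for the pure arm. The list and these sets depend only on $g,r,L$.

Embed a type of the smaller model as follows. It keeps its treatments in the first $K$ arms. In a new arm it takes treatment $1$ if its name lies in $G$, and treatment $0$ otherwise. Intersect $\mathcal C'$ with the affine hull of the pairs generated by these embedded types. Also require the cells of the new arms to be nonnegative, which takes at most $2nR$ inequalities.

A point of this slice has a probability law $\tilde\nu_0$ on $O$ in the pure arm. In a new arm with set $G$, it has $\tilde\nu_0$ restricted to $O\setminus G$ at treatment $0$. At treatment $1$ it has a nonnegative measure on $O$ of mass $\tilde\nu_0(G)$. All arms with $G\supseteq O$ give the same such measure, $\tilde\nu_1$. These identities are affine and hold for embedded types, so they hold on the slice.

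Project the slice to its first $K$ arms and to $\sum_yg_y(\tilde\nu_1(y)-\tilde\nu_0(y))$. The result is a certified surrogate for the smaller model.

Suppose that, at some feasible $p$, it contains a value above $U(p)+\varepsilon/2$. Fix a corresponding point of the slice. Also fix a real latent law attaining $U(p)$, with marginals $\nu_0,\nu_1$. By (6),

$$\Sigma(\tilde\nu)-\Sigma(\nu)\ge\varepsilon/4.\tag{7}$$

**Step 2: the populations.** Start with three components.

- A *main* part of mass one. In $\mathsf A$ it is the embedded optimal law. In $\mathsf B$ it is the chosen point of the slice.
- A *buffer* of mass one with $Y_1=\bot$. Its names have law $\tilde\nu_0$ in $\mathsf A$ and $\nu_0$ in $\mathsf B$. It takes treatment $1$ in the first $K$ arms.
- Registers $a_k,a_k'$ of mass one, for $1\le k\le r$. Their $\top$-masses are $\nu_1(V_k),\nu_0(V_k')$ in $\mathsf A$, and $\tilde\nu_1(V_k),\tilde\nu_0(V_k')$ in $\mathsf B$.

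Registers and all later groups receive fresh names outside $O$. The pure arm and the first $K$ arms agree between the populations. Every component of $\mathsf B$ other than the main part will be real. By convexity, its final normalized pair of observed law and effect belongs to $\mathcal C'$.

**Step 3: counters.** Suppose the event $\{Y_0\in G,Y_1\in V\}$ has the same mass $m$ in both populations. We force its mass to be at most $m$ using two new names and two new arms.

Let $\phi_{\mathsf A},\phi_{\mathsf B}$ be the measures of $Y_1$ on the names $G$. For the main part of $\mathsf B$, read this measure from the slice's arm with set $G$. The two measures have equal total mass, and both give $V$ mass $m$.

Add to both populations a reservoir whose $Y_1$-measure is $\phi_{\mathsf A}+\phi_{\mathsf B}$. Give its members the name $\rho_+$ when $Y_1\in V$, and $\rho_-$ otherwise. Probe $\{\rho_+\}$. In the second new arm, names in $G$ take treatment $1$. So does the $\phi_{\mathsf B}$-part of the reservoir in $\mathsf A$, and the $\phi_{\mathsf A}$-part in $\mathsf B$.

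Both populations then show $\phi_{\mathsf A}+\phi_{\mathsf B}$ at treatment $1$, and the same masses of names at treatment $0$.

In any compatible law, the name $\rho_+$ has mass $2m$ and has $Y_1\in V$. Its members, and all members of $\{Y_0\in G,Y_1\in V\}$, must show $(0,\rho_+)$ or a cell $(1,y)$ with $y\in V$. Those cells have total mass $3m$. The event therefore has mass at most $m$.

Install counters for the following rectangles of $(Y_0,Y_1)$, for $1\le k\le r$:

$$O\times O^c,\qquad (O\cup\{a_k\})\times((O\setminus V_k)\cup\{\top\}),\qquad ((O\setminus V_k')\cup\{a_k'\})\times(O\cup\{\top\}).$$

Each has mass one in both populations.

**Step 4: what the data force.** Consider any compatible law. Ordinary names have mass two, so the first counter gives $O\times O$ mass at least one. In each of the first $K$ arms, its members can show only ordinary outcomes, whose total mass is one. Hence $O\times O$ has mass exactly one and generates $p$ in those arms. Any nonordinary outcome $Y_d$ with $d\ge2$ is never shown by this group and can be replaced by an ordinary one.

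The marginals $\nu'$ of this group thus have effect at most $U(p)$. By (6), $\Sigma(\nu')\le\Sigma(\nu)+2^{1-r}$. The other counters bound the $\top$-masses of $a_k$ and $a_k'$ by $\nu_1'(V_k)$ and $\nu_0'(V_k')$.

Let $x_k,x_k'$ be the deviations of these registers, and put

$$X=\sum_{k=1}^r2^{r-k}(x_k+x_k').$$

Every compatible law has $X\le2$. By (7), the value of $X$ in $\mathsf B$ is some $\Gamma\ge2^r\varepsilon/4\ge4/\eta$.

**Step 5: amplification.** Compute $X$ by the recursion $X_k=2X_{k-1}+x_k+x_k'$, with $X_0=0$. Each step uses four negated sums: two copies of $-X_{k-1}$, one of $-(x_k+x_k')$, and then the negated sum of those three.

The population now has mass $O(2^r)$, with an absolute constant. Attach the multiplier to the register holding $X$. Since $\Gamma\ge1$, its length $\ell=O(r)$ can be fixed in advance. The whole construction adds $O(Lr)$ outcomes and arms, which is at most $R$ for a suitable $C_\Delta$.

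By (5) with $\xi=\eta/2$, the sharp upper endpoint is at most $\theta_{\mathsf A}+\eta/2+3/L$. By (4), $\mathcal C'$ admits a value of at least $\theta_{\mathsf A}+1-6/L$ at the same feasible law. Its excess width is at least $1-\eta/2-9/L>\Delta$, a contradiction. ∎

### A.7 Proofs of Theorems 4 and 5

Let $W$ be a set of *witness* names, and put $\mathcal X=[n]\setminus\{\top\}$. A *clause* is a tuple $F=(F_0,\dots,F_{J-1})$, with $F_0\subseteq W$ and $F_d\subseteq\mathcal X$ for $d\ne0$. A vector $\mathbf y\in W\times\mathcal X^{J-1}$ satisfies it if $y_d\in F_d$ for some $d$.

Given a list of clauses, let $\mathsf A$ contain:

- mass one for each witness name, with $Y_d=\top$ for all $d\ne0$;
- a register $a$ of mass one, with $Y_1=\bot$;
- a reservoir with a single name $\rho$. To each cell $(d,y)$ with $d\ne0$ it attaches mass $2n$, whose outcomes other than $Y_0$ all equal $y$.

To *open* a cell $(d,y)$ in an arm means that half of the reservoir mass attached to it takes treatment $d$. Include the pure arm $0$, a probe of $\{\rho\}$, and the following arms.

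- **One arm per clause $F$.** Witnesses with names outside $F_0$ take treatment $1$. Open $(1,\top)$ and every $(d,y)$ with $d\ne0$ and $y\in F_d$.
- **A link arm.** All witnesses and the register $a$ take treatment $1$. Open $(1,y)$ for every $y\in\mathcal X$.

Attach the multiplier to $a$, with $\Gamma=1$ and $L=\lceil6/\eta\rceil$. The preceding mass is at most $2Jn^2$. For fixed $J,\eta$, the construction uses $|W|+O(\log n)$ names, and $O(\log n)$ arms besides the clause arms. Assume the names fit in $[n]$, and let $p$ be the resulting feasible law.

For a kernel $T$ as in Section 4, say that a symbol $v$ *represents* $y$ if $T_{vy}\ge1/n$.

**Lemma 10.** *(i) If no vector satisfies all clauses, then $\mathcal I(p)$ is a point.*

*(ii) Suppose there are $w\in W$ and symbols $v_1,\dots,v_{J-1}$, each representing some element of $\mathcal X$. Suppose that for every clause $F$, either $w\in F_0$ or some $v_d$ represents an element of $F_d$. Then $\operatorname{width}\mathcal I_m(Tp)\ge1-\eta$.*

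*Proof.* (i) Consider a type with a witness name and $Y_1\ne\top$. Replace any $Y_d=\top$ with $d\ge2$ by $\bot$. The resulting vector fails some clause. In that clause's arm, every cell available to the original type has mass zero. So, in any compatible law, all witnesses have $Y_1=\top$.

In the link arm, the witnesses and $a$ must take treatment $1$. The witnesses exhaust the cell $(1,\top)$, so $a$ has deviation zero. The multiplier then fixes the law of $Y_1$ on every register. The reservoir's law is fixed by its probe, and the law of $Y_0$ by the pure arm. The effect is point identified.

(ii) Apply $T$ independently to every potential outcome in $\mathsf A$, keeping all treatment choices. This is the product lift of Anonymous (2026). It has observed law $Tp$ and effect $\theta_{\mathsf A}$. Write $T_y$ for column $y$ of $T$.

Modify the lifted population. Give witness $w$ the outcomes $v_d$ for $d\ne0$. Exchange $T_\bot$ and $T_\top$ as the laws of $Y_1$ on all registers, including $a$. The pure arm and all probes keep their laws. We repair the other arms separately.

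A clause arm with $w\in F_0$ needs no change. Otherwise, choose $d$ and $y\in F_d$ such that $v_d$ represents $y$, and let $w$ take treatment $d$. Among the reservoir members using the open cell $(d,y)$, mass $nT_{v_dy}\ge1$ shows $v_d$. Move one unit of this mass to treatment $0$. Move one unit of the unused mass attached to $(1,\top)$ to treatment $1$, where it shows $T_\top$. These moves restore all cells at treatments other than $0$. The cells at treatment $0$ are also unchanged, because the entering and leaving units both have $Y_0$-law $T_\rho$.

In the link arm, $w$ and $a$ together change the outcome measure at treatment $1$ by $\delta_{v_1}-T_\bot$. Remove one reservoir unit showing $v_1$, which is possible because $v_1$ represents an element of $\mathcal X$. Replace it by one unused unit attached to $(1,\bot)$.

The modified population is a nonnegative latent law with observed law $Tp$. Retained values lie in $[0,1]$, and $T_\bot,T_\top$ have means zero and one. So (4) applies, and the effect has increased by at least $1-\eta$. ∎

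**Proof of Theorem 4.** Use one witness name for each of the $\lceil\log_2n\rceil$ bit positions of an outcome index. For each position $i$ and each $c\in\{0,1\}$, include the clause

$$F_0=W\setminus\{i\},\qquad F_1=\{y\in\mathcal X:\operatorname{bit}_i(y)=c\},\qquad F_d=\varnothing\quad(d\ge2).$$

Witness $i$ cannot satisfy both of its clauses, so the effect is point identified by Lemma 10(i). The construction uses $O(\log n)$ names and arms.

Suppose $m\le n-2$. Each of the $n-1$ columns indexed by $\mathcal X$ has an entry of at least $1/m$. Some symbol $v$ therefore represents two distinct elements of $\mathcal X$. Choose a position $i$ where their bits differ, and apply Lemma 10(ii) with $w=i$ and every $v_d=v$. ∎

**Proof of Theorem 5.** Take $c$ from the stated consequence of SETH with $\varepsilon'=\varepsilon/J$. Given a formula with $v$ variables and at most $cv$ clauses, pad its variables and split them into $J$ blocks of size $b=\lceil v/J\rceil$. Put $n=2^{b+1}$.

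Use $2^b$ witness names to encode assignments to block $0$. For $d\ne0$, let $y\in\mathcal X$ encode the assignment $y\bmod2^b$ to block $d$. For each Boolean clause, let $F_d$ consist of the outcomes whose block assignment satisfies it. For large $b$, the names fit in $[n]$. The law $p$ has $O(\log n)$ arms and entries of $O(\log n)$ bits, and it can be written down in time $n(\log n)^{O(1)}$.

If the formula is unsatisfiable, $\mathcal I(p)$ is a point. If it is satisfiable, Lemma 10(ii) with the identity kernel gives $\operatorname{width}\mathcal I(p)\ge1-\eta$. Choose $\eta<1-\Delta$. A valid interval with excess width at most $\Delta$ distinguishes the two cases. The proposed algorithm would decide satisfiability in time $O(2^{(1-\varepsilon/J)v})$, contradicting SETH. ∎
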